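# Strict Representations of Matching Markets with Ties: Size versus Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aziz and Klaus transform a matching market with unacceptability and unequal sides into a balanced market of linear size with complete lists. Their transformation keeps ties. We study the cost of removing ties as well. A *strict representation* of a market consists of a market without ties and an affine map that sends its stable deterministic matchings to weakly stable deterministic matchings of the original market. Its *coverage* is the largest $\alpha$ such that every ex-post weakly stable random matching, scaled by $\alpha$, is dominated entrywise by the image of an ex-post stable one.

For the market with $n$ objects and $n$ agents of equal priority, we show that the best coverage with at most $m$ agents is $\Theta(\sqrt{(\log m)/n})$ throughout the range $n^4\le m\le 2^n$. The least number of agents giving full coverage is $2^{n\pm o(n)}$. In the worst case, every fixed positive coverage requires exponential size even when preferences are strict and each object ties at most its two top agents.

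*JEL* Classification Numbers: C63, C78.

## 1 Introduction

We study the assignment of objects to agents who have preferences over the objects and priorities at them. If all rankings are strict, the stable matchings form a distributive lattice, and a short linear system describes the lotteries over them. In applications such as school choice, however, priorities have ties. One would like to replace such a market by an auxiliary strict market, solve that market, and translate the solution back.

**Transformations between models:** Aziz and Klaus (2017) compare five stability concepts for random matchings. Their base model has strict preferences, strict priorities, equally many agents and objects, and no unacceptability. They relate their general model to it by adding dummy agents and null objects, and they translate back by deleting the added rows and columns. This establishes the last two properties of the base model at linear cost, but the new market inherits all ties. Breaking the ties yields a strict market and loses weakly stable matchings. We ask how much of this loss a larger strict market can prevent. Auxiliary strict markets have been effective for related problems (Cseh and Kavitha, 2018; Csáji, 2024).

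**Earlier bounds:** With ties, it is NP-hard to find a largest weakly stable matching (Manlove et al., 2002) and to test ex-post stability (Aziz et al., 2024). Such results give conditional obstacles to efficient transformations. They do not apply to our main example, in which every matching of all agents is weakly stable and the set of lotteries is the Birkhoff polytope. Fiorini and Pashkovich (2015) prove an exponential bound for obtaining this polytope from a different class of models, uncapacitated flows.

A strict market with $m$ agents has $2^{O(m)}$ stable matchings (Karlin, Oveis Gharan, and Weber, 2018; Palmer and Pálvölgyi, 2021). Recovering all $n!$ matchings therefore requires $m=\Omega(n\log n)$. The strongest bound that we can extract from earlier work is $m=\Omega(1.40^n)$. It follows from results on the Birkhoff graph by Kane, Lovett, and Rao (2017) and Coregliano and Jeronimo (2020), as Remark 2 explains, and it applies only to exact recovery.

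**Overview of the results:** We allow any strict market and any affine translation that sends stable deterministic matchings to weakly stable deterministic matchings. Neither has to be efficiently computable. For the market in which all $n$ agents have equal priority, we determine the trade-off between size and coverage up to constant factors, for all sizes from $n^4$ to $2^n$ (Proposition 1). In particular, a market of polynomial size cannot reproduce more than $O(\sqrt{n\log n})$ of the $n$ pairs of some matching. For exact recovery in the same market, we show that the base of the exponential is 2 (Proposition 2). Ties between two agents already force exponential size for any fixed positive coverage (Proposition 3).

**Outline.** Section 2 defines strict representations and relates them to sequences of matchings that we call schedules. Section 3 shows that a short schedule confines all the matchings it generates to a small family of patterns. Section 4 proves the three propositions, and Section 5 concludes.

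## 2 The model

A ***market*** has a set $N$ of $n$ agents and a set $O$ of $n$ objects. Each agent has a weak order over $O$, his preferences, and each object has a weak order over $N$, its priorities. The market is ***strict*** if there are no ties. We call the members of $N\cup O$ *vertices*. We write $\log$ for the logarithm to base 2.

A ***matching*** $M$ is a 0–1 matrix with at most one 1 in each row and each column. We identify it with its set of pairs, and write $M(w)$ for the partner of vertex $w$, or $\emptyset$ if there is none. It is ***perfect*** if every vertex has a partner. A perfect matching is ***weakly stable*** if no pair $(i,o)$ satisfies both $o\succ_i M(i)$ and $i\succ_o M(o)$.

A ***random matching*** is a bistochastic matrix. It is ***ex-post weakly stable*** if it is a convex combination of weakly stable matchings. In strict markets we omit the word "weakly".

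### 2.1 Strict representations

**Definition 1 (Strict representation).** A ***strict representation*** of a market $I$ consists of a strict market $I'$ and an affine map $\pi$ that sends each stable matching of $I'$ to a weakly stable matching of $I$. These images are its ***outcomes***. Its ***size*** is the number of agents of $I'$. It is ***exact*** if every weakly stable matching of $I$ is an outcome.

**Definition 2 (Coverage).** The ***coverage*** of a strict representation is the largest $\alpha$ with the following property. For each ex-post weakly stable random matching $p$ of $I$, some ex-post stable random matching $p'$ of $I'$ satisfies $\pi(p')\ge\alpha p$ entrywise.

By convexity, it suffices to check deterministic $p$. Coverage 1 is equivalent to exactness. With coverage $\alpha$, a designer who maximizes a linear objective with nonnegative coefficients over the outcomes obtains at least a fraction $\alpha$ of its maximum over all weakly stable matchings.

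**Example 1 (The transformation of Aziz and Klaus).** Definition 1 also makes sense for an instance with unacceptability and unequal sides. If such an instance has no ties, its associated instance is an exact strict representation of size $|N|+|O|$, where $\pi$ deletes the added rows and columns.

Indeed, Aziz and Klaus show that every stable matching extends to a stable matching of the associated instance. Conversely, each agent is ranked first by his own null object, and each object by its own dummy agent. Hence the restriction of any stable matching of the associated instance is individually rational. A pair blocking the restriction would also block in the associated instance. ⋄

**Example 2 (Equal priorities).** Let $I_n$ be a market with $n$ agents and arbitrary strict preferences, in which each object gives all agents equal priority. No envy is justified in $I_n$. Hence every random matching satisfies all five weak stability concepts of Aziz and Klaus. ⋄

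**Remark 1 (Other stability concepts).** In a strict market, each of ex-ante, robust ex-post, and fractional stability implies ex-post stability (Aziz and Klaus, 2017). Our impossibility results therefore remain valid if $p'$ in Definition 2 must satisfy one of these concepts instead. ⋄

### 2.2 Schedules

**Definition 3 (Schedule).** A ***schedule*** is a sequence of matchings $M_0,\dots,M_r$, called its *terms*. *Step* $v\in\{1,\dots,r\}$ *moves* vertex $w$ if $M_v(w)\ne M_{v-1}(w)$.

A set $S$ of steps is ***closed*** if, for each vertex $w$, the steps in $S$ that move $w$ form an initial segment of all steps that move $w$. A closed set ***generates***
$$M(S)=M_0+\sum_{v\in S}(M_v-M_{v-1}).$$
The ***clock*** $t(w)$ of $w$ under $S$ is the last step in $S$ that moves $w$, or 0 if there is none.

**Lemma 1.** *Let $S$ be closed.*

*(a) $M(S)$ is a matching in which the partner of $w$ is $M_{t(w)}(w)$. It is perfect if all terms are perfect.*

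*(b) If $M_s$ matches $w$ to $w'$, then $t(w)>s$ if and only if $t(w')>s$.*

*(c) The two ends of a pair of $M(S)$ have the same clock.*

**Proof.** The row or column of $w$ in the defining sum telescopes to that of $M_{t(w)}$. This gives (a).

In (b), the first step after $s$ that moves $w$ is also the first step after $s$ that moves $w'$. Each inequality says that this step exists and belongs to $S$.

For a pair $\{w,w'\}$ of $M(S)$, parts (a) and (b) with $s=t(w)$ give $t(w')\le t(w)$. Symmetry gives (c). ∎

We use the rotation theorem (Irving and Leather, 1986; Gusfield and Irving, 1989; for the polyhedral form see Aprile, Cevallos, and Faenza, 2018). For a strict market with $m$ agents, it provides a poset $P$ with at most $m(m-1)/2$ elements, a matrix $y_0$, and matrices $y_v$ for $v\in P$. The stable matchings are exactly the matrices $y_0+\sum_{v\in S}y_v$, where $S$ is a down-set of $P$.

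**Lemma 2.** *Suppose that an affine map sends each stable matching of a strict market with $m$ agents to a matching. Then some schedule with at most $m^2$ terms generates all these images, and each of its terms is such an image.*

**Proof.** The images have the form $x(S)=x_0+\sum_{v\in S}z_v$, where $S$ is a down-set of $P$. Fix a vertex $w$. We claim that the elements $v$ for which $z_v$ is nonzero in the row or column of $w$ form a chain.

Let $u$ and $v$ be incomparable, and let $S$ consist of the elements strictly below $u$ or $v$. The four sets in the identity
$$x(S)+x(S\cup\{u,v\})=x(S\cup\{u\})+x(S\cup\{v\})$$
are down-sets. In each of the four matrices, the row or column of $w$ is zero or a unit vector. The zero vector and the unit vectors are affinely independent, so the same two vectors occur on both sides. Hence $z_u$ or $z_v$ vanishes there, which proves the claim.

Label $P$ by $1,\dots,r$ along a linear extension, and put $M_s=x(\{1,\dots,s\})$. By the claim, every down-set $S$ is closed, and $M(S)=x(S)$. ∎

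The converse is also true, with a market whose size grows like the square root of the length of the schedule. As in Irving and Leather (1986), we obtain the rankings from a prescribed sequence of exchanges. The square root comes from reusing agents.

**Lemma 3.** *Consider a schedule with $r\ge1$ steps on $n$ agents and $n$ objects. There are a strict market with $O(n^{3/2}r^{1/2})$ agents and an affine map that sends its stable matchings onto the set of generated matchings.*

**Proof.** Ignore steps that move no vertex, and put $L=\lceil\sqrt{nr}\rceil$.

**Part 1: Construction.** For each of the $2n$ vertices, create a *team* of $21L$ new agents, one of whom is its *leader*. Give each new agent a new object of his own, and call this matching $\mu_0$.

Suppose that step $v$ moves the vertices $w_1,\dots,w_h$, whose teams currently have leaders $\ell_1,\dots,\ell_h$. Select two further agents $f_j,g_j$ from the team of $w_j$. Obtain $\mu_v$ from $\mu_{v-1}$ by letting each agent in the cyclic list
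$$\ell_1,f_1,g_1,\ \ell_2,f_2,g_2,\ \dots,\ \ell_h,f_h,g_h$$
pass his object to the next agent. Then $g_j$ becomes the leader of his team.

Call a new agent or object *worn* once it has been moved at least $L$ times. We require that $f_j$, $g_j$, and their objects are not worn when selected. We also require that nobody receives an object he has held before.

Under these rules, leaders and their objects have been moved at most $L$ times, and everything else at most $L+1$ times. So no agent or object has had more than $L+2$ partners. There are at most $12nr$ moves in total, so at most $12L$ agents and objects are worn.

Select $f_j$ and then $g_j$. The second requirement excludes at most $L+2$ candidates for $f_j$, namely the past and present holders of the object of $\ell_j$. It excludes at most $2(L+2)$ candidates for $g_j$: those who have held the object of $f_j$, and those whose object has been held by the next leader in the list. Since $12L+2(L+2)+2<21L$, both selections are possible.

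Each new agent ranks first the objects he has held, in chronological order. Each new object ranks first its holders, in reverse chronological order. Complete all rankings arbitrarily. This strict market has $42nL$ agents.

**Part 2: The schedules $(\mu_s)$ and $(M_s)$ have the same closed sets.** Two consecutive steps that move $w$ both move the agent who leads its team between them. Hence a set closed for $(\mu_s)$ is closed for $(M_s)$.

Conversely, every step that moves a member of the team of $w$ also moves $w$. Moreover, two consecutive steps that move a new object both move the agent who holds it between them. Hence a set closed for $(M_s)$ is closed for $(\mu_s)$.

**Part 3: The stable matchings are exactly the matchings $\mu(S)$.** Let $S$ be closed, and suppose that agent $a$ prefers $o$ to his partner in $\mu(S)$. Then $a$ gave up $o$ in a step belonging to $S$. So $o$ is matched to a later holder, who has higher priority than $a$. Thus $\mu(S)$ is stable.

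Conversely, let $\nu$ be stable. Each object $o$ is matched to one of its holders, since otherwise $(\mu_0(o),o)$ blocks. For a new agent or object $x$, let $\varphi(x)$ be the step that formed the pair $\{x,\nu(x)\}$, or 0 if this pair is in $\mu_0$.

If $\varphi(a)>s$ for an agent $a$, then $a$ prefers $\mu_s(a)$ to $\nu(a)$, and stability gives $\varphi(\mu_s(a))>s$. Equally many agents and objects satisfy $\varphi>s$. Therefore
$$\varphi(a)>s\iff\varphi(\mu_s(a))>s.\tag{1}$$

Let step $v$ move $a$. Each of the equalities $\varphi(a)=v$ and $\varphi(\mu_v(a))=v$ says that $\nu(a)=\mu_v(a)$. Together with (1) for $s=v-1$ and $s=v$, this shows that $\varphi\ge v$ holds for all or none of $a$, $\mu_{v-1}(a)$, and $\mu_v(a)$. Step $v$ is a single cycle, so $\varphi\ge v$ holds for all or none of the agents and objects that it moves. Let $S$ be the set of steps for which it holds. Then $S$ is closed, its clocks are given by $\varphi$, and $\nu=\mu(S)$.

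Finally, fix an agent $a$ moved by $v$. The indicator of $v\in S$ is the sum of $\nu(a,o)$ over the objects $o$ that $a$ receives in step $v$ or later. Hence $\mu(S)\mapsto M(S)$ extends to an affine map. ∎

Schedules can be combined in two ways.

- *Concatenating* schedules on the same vertices gives a schedule that generates everything any one of them generates. To see this, add all earlier steps to a closed set of that schedule.
- Schedules on disjoint vertex sets can be *run in turn*, each staying unchanged while the others move. The result generates every union of matchings generated by the individual schedules.

In both cases, the number of terms is at most the sum of the individual numbers. The next lemma uses the halving recursion that also underlies the constructions of Kane, Lovett, and Rao (2017) and Coregliano and Jeronimo (2020).

**Lemma 4.** *Take $s$ classes of agents and $s$ classes of objects, each indexed by the integers modulo $c$. Consider the matchings obtained by pairing the classes bijectively and matching each pair of classes by a cyclic shift. All of them are generated by one schedule of at most $c\,4^{s-1}$ perfect matchings.*

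**Proof.** For $s=1$, list the $c$ shifts. For $s\ge2$, choose the object classes that go to the first $\lfloor s/2\rfloor$ agent classes, and run the two inductively given schedules in turn. Concatenate the results over all choices. The number of terms is at most
$$\binom{s}{\lfloor s/2\rfloor}\,c\left(4^{\lfloor s/2\rfloor-1}+4^{\lceil s/2\rceil-1}\right)\le c\,4^{s-1}.$$
Here we used that the binomial coefficient is at most $\frac12 2^s$ for even $s$, and at most $\frac38 2^s$ for odd $s\ge3$. ∎

## 3 What a short schedule can generate

In this section, $G$ is a bipartite graph with $k$ agents, $k$ objects, and degrees at most $\Delta$, where $\Delta\ge2$. A schedule is *in $G$* if its terms use only edges of $G$.

Karlin, Oveis Gharan, and Weber (2018) count stable matchings by exploiting the intersections among the chains of rotations. Palmer and Pálvölgyi (2021) do so by revealing the positions of randomly chosen vertices. We borrow this idea. In a schedule, however, a pair may recur exponentially often, which makes even a few exact clocks too expensive to reveal. We reveal only comparisons with selected times. As a result, the following bound does not depend on the length of the schedule.

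**Lemma 5.** *Let $M_0,\dots,M_r$ be a schedule in $G$. Let $\mathcal D$ be a partition of $\{0,\dots,r\}$ into at most $3\Delta$ intervals, and let $d\in[1,\Delta]$. There is a family of at most $(10\Delta^3)^{4k/d}$ templates, each consisting of a set $E$ of at most $16kd$ edges and disjoint vertex sets $V_D$ for $D\in\mathcal D$, with the following property. For every closed set $S$, some template satisfies:*

*(i) $t(w)\in D$ for all $D\in\mathcal D$ and $w\in V_D$;*

*(ii) each pair of $M(S)$ belongs to $E$ or has both ends in the same set $V_D$.*

**Proof.** Call $\theta$ a *boundary* if $\theta$ and $\theta+1$ lie in different intervals of $\mathcal D$.

**Part 1: The template given by a sample.** Fix a closed set $S$ and a set $K$ of vertices. For a vertex $w$ and a boundary $\theta$, define:

- $\theta^-_w$ as the largest $s\le\theta$ with $M_s(w)\in K$, or $-1$ if there is none;
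- $\theta^+_w$ as the smallest $s\ge\theta$ with $M_s(w)\in K$, or $r$ if there is none.

For each of these values $s$, ask whether $t(w)>s$. Let $J_w\subseteq\{0,\dots,r\}$ be the interval of values consistent with all answers for $w$. It contains $t(w)$.

If $J_w$ is contained in some $D\in\mathcal D$, put $w$ in $V_D$. Otherwise, put in $E$ every pair that contains $w$ and belongs to some $M_s$ with $s\in J_w$. Then (i) holds, and (ii) follows from Lemma 1(a) and (c).

**Part 2: Some sample makes $K$ and $E$ small.** Put each vertex in $K$ independently with probability $1/d$. Then $\mathbb E|K|=2k/d$.

Fix $w$. At most two boundaries are adjacent to the interval of $\mathcal D$ that contains $t(w)$, and they do not depend on $K$. If $w$ contributes to $E$, then $J_w$ contains both $\theta$ and $\theta+1$ for one of these boundaries. In that case $J_w\subseteq(\theta^-_w,\theta^+_w]$.

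Scan the schedule forward from $\theta$, listing the distinct partners of $w$ as they appear. The scan reaches $\theta^+_w$ when it meets the first partner in $K$ or the end of the schedule. Its expected number of distinct partners is therefore at most $d$. The same holds for the backward scan to $\theta^-_w$.

Summing over two directions, two boundaries, and $2k$ vertices gives $\mathbb E|E|\le8kd$. Hence
$$\mathbb E\left[\frac{|K|}{4k/d}+\frac{|E|}{16kd}\right]\le1.$$
So some sample satisfies both $|K|\le4k/d$ and $|E|\le16kd$. Our family consists of all templates obtained from a closed set and a sample satisfying these two bounds.

**Part 3: Counting.** Given $K$, the questions are fixed. Those with $s=-1$ or $s=r$ have known answers. By Lemma 1(b), each other question has the same answer as "is $t(x)>s$?", where $x=M_s(w)\in K$.

A vertex $x\in K$ receives at most $6\Delta^2$ questions in this way, two for each neighbor and boundary. They all compare $t(x)$ with thresholds, so the number of positive answers determines every answer.

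The template is thus determined by a set of at most $4k/d$ pairs (vertex, number of positive answers). There are at most $2k(6\Delta^2+1)\le14k\Delta^2$ such pairs. The inequality $\sum_{j\le y}\binom Yj\le(eY/y)^y$, valid for $0<y\le Y$, gives the stated bound. ∎

Call $G$ ***mixing*** if it is $\Delta$-regular and every set of $x$ vertices spans at most $\Delta x^2/(4k)+\sqrt\Delta\,x$ edges. The complete bipartite graph is mixing, with $\Delta=k$.

**Lemma 6.** *Let $G$ be mixing, and consider a schedule in $G$ with at most $m^2$ terms. Put*
$$\varepsilon=\sqrt{\frac{\log\Delta}{\Delta}}+\sqrt{\frac{\log m}{k}}.$$
*Then some perfect matching of $G$ shares at most $320\varepsilon k$ pairs with each generated matching.*

**Proof.** We may assume that $\varepsilon\le1$. Note that $\varepsilon\ge1/\sqrt\Delta$. Put $d=\varepsilon\Delta$ and $q=\lceil1/\varepsilon\rceil$, so that $1\le d\le\Delta$ and $q\le\min\{2/\varepsilon,\Delta\}$.

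**Part 1: Few sparse graphs contain all generated matchings.** Given a closed set $S$, sort its $2k$ clocks and mark every $\lceil2k/q\rceil$-th entry. This marks between 1 and $q$ values. Let $\mathcal D$ consist of the marked values, as singletons, and of the maximal intervals without a marked value. There are at most $2q+1\le3\Delta$ intervals. Each unmarked interval contains the clocks of at most $2\varepsilon k$ vertices.

Take the template for $S$ from Lemma 5. Let $H$ be the union of $E$, the matchings $M_\theta$ for marked $\theta$, and the edges of $G$ inside the sets $V_D$ for unmarked $D$. By Lemmas 5 and 1(a), $M(S)\subseteq H$. Since $G$ is mixing,
$$|H|\le16kd+qk+\frac{\Delta}{4k}(2\varepsilon k)(2k)+2k\sqrt\Delta\le21\varepsilon\Delta k.$$

The graph $H$ is determined by the marked values and the template. Since $10\Delta^3\le\Delta^7$, the logarithm of the number of possible graphs $H$ is at most
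$$2q\log m+\frac{28k\log\Delta}{\varepsilon\Delta}\le32\varepsilon k.$$

**Part 2: A random perfect matching has few pairs in each of them.** Let $\sigma$ be a uniformly random perfect matching of $G$. By the theorem of Egorychev (1981) and Falikman (1981), $G$ has at least $\Delta^kk!/k^k\ge(\Delta/e)^k$ perfect matchings. By Brégman (1973), a bipartite graph with $j$ vertices on each side and degrees at most $\Delta$ has at most $(\Delta!)^{j/\Delta}$ perfect matchings.

Since $\Delta!\le e\Delta(\Delta/e)^\Delta$, any given $u$ edges lie in $\sigma$ with probability at most
$$(e/\Delta)^u(e\Delta)^{k/\Delta}\le(e/\Delta)^u\,2^{3\varepsilon k}.$$
For $u=\lceil320\varepsilon k\rceil$, a union bound over the $u$-element subsets of $H$ gives
$$\Pr\big[|\sigma\cap H|\ge u\big]\le\left(\frac{21e^2\varepsilon k}{u}\right)^{u}2^{3\varepsilon k}\le2^{-317\varepsilon k}.$$
There are at most $2^{32\varepsilon k}$ graphs $H$. So some $\sigma$ has fewer than $u$ pairs in each of them. ∎

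## 4 Size and coverage

The table summarizes the results of this section.

| Market with $n$ agents | Requirement | Bound | Proposition |
|---|---|---|---|
| equal priorities | size at most $m$, where $n^4\le m\le2^n$ | best coverage $\Theta(\sqrt{(\log m)/n})$ | 1 |
| equal priorities | exactness | least size $2^{n\pm o(n)}$ | 2 |
| ties of two agents, worst case | fixed coverage $\alpha>0$ | size $2^{\Omega(n)}$ for infinitely many $n$ | 3 |

### 4.1 Approximate representations

**Proposition 1.** *For all sufficiently large $n$ and all $m$ with $n^4\le m\le2^n$, the best coverage $\alpha(n,m)$ of a strict representation of $I_n$ of size at most $m$ satisfies*
$$\frac1{750}\sqrt{\frac{\log m}{n}}\ \le\ \alpha(n,m)\ \le\ 640\sqrt{\frac{\log m}{n}}.$$
*The upper bound holds for all $m\ge n\ge2$.*

**Proof. Part 1: Upper bound.** Apply Lemmas 2 and 6 to the complete bipartite graph, with $k=\Delta=n$. We obtain a perfect matching $\sigma$ that shares at most $640\sqrt{n\log m}$ pairs with each outcome. If $\pi(p')\ge\alpha\sigma$ for an ex-post stable $p'$, then by averaging some outcome contains at least $\alpha n$ pairs of $\sigma$. The bound follows.

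**Part 2: Construction.** Put
$$s=\left\lfloor\tfrac14\log m\right\rfloor,\qquad c=\left\lfloor\sqrt{n/(4s)}\right\rfloor.$$
Then $1\le s\le n/4$, $sc^2\le n/4$, and $c\ge\frac14\sqrt{n/s}$.

A *layout* consists of $c$ disjoint blocks. Each block has $s$ classes of $c$ agents and $s$ classes of $c$ objects. The remaining agents and objects are matched in a fixed way. Running the schedules of Lemma 4 in turn on the blocks gives a schedule of at most $n4^s$ perfect matchings.

Let $\sigma$ be a perfect matching. Call a pair of $\sigma$ *isolated* if it lies inside a block and no other pair of $\sigma$ inside that block meets either of its two classes. The isolated pairs of a block define a partial bijection between classes, and each of them lies in a cyclic shift. Hence one generated matching contains all isolated pairs.

Choose a layout by ordering the agents and the objects independently and uniformly at random. A given pair $(i,o)\in\sigma$ lies inside a block with probability
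$$c\,(sc/n)^2\ge\tfrac1{64}\sqrt{s/n}.$$
Condition on such positions of $i$ and $o$. Each of the $2(c-1)$ other members of their classes has its $\sigma$-partner in the block with probability $(sc-1)/(n-1)\le sc/n$. The pair therefore fails to be isolated with conditional probability at most $2sc^2/n\le\frac12$. So it is isolated with probability at least
$$\beta=\tfrac1{128}\sqrt{s/n}.$$

Draw $T=\lceil16n(\ln n)/\beta\rceil$ independent layouts. By Chernoff's inequality, a given pair of a given $\sigma$ is isolated in fewer than $\beta T/2$ of them with probability at most $e^{-\beta T/8}\le n^{-2n}$. There are $n\cdot n!<n^{2n}$ choices of $\sigma$ and the pair. We can thus fix $T$ layouts for which this never happens.

Concatenate their schedules. Since $T=O(n^{3/2}\log n)$, the result has $O(n^{5/2}4^s\log n)$ terms. For large $n$, Lemma 3 turns it into a strict representation of $I_n$ of size at most $n^32^s\le m$.

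Given $\sigma$, choose for each layout a stable matching whose outcome contains all pairs of $\sigma$ isolated in that layout. Their average $p'$ satisfies $\pi(p')\ge(\beta/2)\sigma$. Since $s\ge\frac18\log m$, the lower bound follows. ∎

### 4.2 Exact representations

**Proposition 2.** *The least size $m(n)$ of an exact strict representation of $I_n$ satisfies*
$$2^{\,n-O(n^{2/3}\log n)}\le m(n)\le O(n^{3/2}2^n).$$
*Moreover, every strict representation of $I_n$ of size $m$ has at most*
$$m^2\cdot\frac{n!}{4^n}\cdot2^{O(n^{2/3}\log n)}\tag{2}$$
*outcomes.*

**Proof.** Lemma 4 with $s=n$ and $c=1$, followed by Lemma 3, gives the upper bound on $m(n)$. An exact representation has $n!$ outcomes, so the lower bound follows from (2).

To prove (2), we may assume that $m\le2^n$. Take the schedule $M_0,\dots,M_r$ of Lemma 2. Then $r+1\le m^2\le4^n$.

**Part 1: Describing an outcome.** Fix a binary tree of intervals by repeatedly splitting $\{0,\dots,r\}$ into halves that are as equal as possible. Its depth is at most $2n$.

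Let $\sigma=M(S)$ be an outcome. By Lemma 1(c), each of its pairs has a clock. Descend the tree, always entering a child that contains the clocks of at least as many pairs as its sibling. This yields intervals
$$D_0\supset D_1\supset\dots\supset D_h=\{\tau\},$$
all of which are determined by $\tau$.

Apply Lemma 5 with $k=\Delta=n$ and $d=n^{1/3}$ to the partition consisting of $\{\tau\}$ and the intervals $D_j\setminus D_{j+1}$ for $j<h$. In the template for $S$, write $V_j$ for the vertex set belonging to $D_j\setminus D_{j+1}$. Put
$$E'=E\cup M_\tau,\qquad F=\sigma\cap E',\qquad u=|F|.$$
Then $|E'|\le17nd$, and $F$ contains every pair of $\sigma$ with clock $\tau$.

Each pair of $\sigma\setminus F$ lies inside some $V_j$. Let $b_j$ be the number of these pairs inside $V_j$. They perfectly match the vertices of $V_j$ that $F$ does not cover. Hence $\tau$, the template, and $F$ determine the numbers $b_j$, and leave at most $\prod_jb_j!$ possibilities for $\sigma$.

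**Part 2: Bounding the product.** Put $a_j=u+b_j+\dots+b_{h-1}$, so that $a_0=n$ and $a_h=u$. By the choice of the path, $b_j$ is at most the number of pairs with clock in $D_{j+1}$. That number is at most $a_{j+1}$. Thus $b_j\le a_j/2$.

If $b_j\le a_j/4$, then $\binom{a_j}{b_j}\ge4^{b_j}$. Otherwise,
$$\binom{a_j}{b_j}\ge\binom{2b_j}{b_j}\ge\frac{4^{b_j}}{n+1}.$$
The second case implies $a_{j+1}<\frac34a_j$, so it occurs $O(\log n)$ times. Consequently,
$$\frac{n!}{u!\prod_jb_j!}=\prod_{j<h}\binom{a_j}{b_j}\ge4^{n-u}\,2^{-O(\log^2n)}.$$
Equivalently,
$$\prod_jb_j!\le\frac{n!}{4^n}\cdot\frac{4^u}{u!}\cdot2^{O(\log^2n)}.\tag{3}$$

**Part 3: Summation.** There are at most $m^2$ choices of $\tau$, and for each of them at most $(10n^3)^{4n/d}$ templates. Given both, there are at most $(17nd)^u/u!$ sets $F$ of size $u$. Finally,
$$\sum_{u\ge0}\frac{(17nd)^u}{u!}\cdot\frac{4^u}{u!}\le\left(\sum_{u\ge0}\frac{(68nd)^{u/2}}{u!}\right)^2=e^{2\sqrt{68nd}}.$$
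With $d=n^{1/3}$, these bounds and (3) give (2). ∎

**Remark 2 (Comparison with the Birkhoff graph).** Two perfect matchings are adjacent in the Birkhoff graph if they differ along a single cycle. Consider a schedule of perfect matchings that generates all $n!$ of them. The identity
$$M(S\cap S')+M(S\cup S')=M(S)+M(S')$$
shows that each matching has a least generating set, and that the least sets of adjacent matchings are nested. Their cardinalities therefore color the graph properly. The chromatic number is $\Omega(1.97^n)$ (Coregliano and Jeronimo, 2020), so Lemma 2 gives $m(n)=\Omega(1.40^n)$. This argument needs exact outcomes, and it does not yield Proposition 1 or 3. ⋄

### 4.3 Ties between two agents

The ties in $I_n$ are as long as possible. The next result shows that exponential size does not depend on long ties.

**Proposition 3.** *For each $\alpha\in(0,1]$ there is $\gamma>0$ such that, for infinitely many $n$, some market with $n$ agents has the following properties.*

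*(a) Preferences are strict. Priorities are strict, except that some objects tie their two top agents.*

*(b) Every strict representation with coverage at least $\alpha$ has size at least $2^{\gamma n}$.*

**Proof.** Fix $\Delta\ge3$ with $320\sqrt{(\log\Delta)/\Delta}\le\alpha/2$. There are arbitrarily large simple $\Delta$-regular bipartite graphs whose second largest eigenvalue is at most $2\sqrt{\Delta-1}$ (Marcus, Spielman, and Srivastava, 2015). Let $G$ be one of them, with $k$ agents and $k$ objects. By the expander mixing lemma, at most $\Delta|A||B|/k+2\sqrt{\Delta|A||B|}$ edges join a set $A$ of agents to a set $B$ of objects. Hence $G$ is mixing.

For each edge $f=(i,o)$ of $G$, add an agent $j_f$ and an object $x_f$. The resulting market has $n=(\Delta+1)k$ agents. Its rankings begin as follows and are completed strictly in any way.

- Agent $i$ ranks first, in any strict order, the objects $x_f$ for the edges $f$ at $i$.
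- Agent $j_f$ ranks $x_f$ first and $o$ second.
- Object $x_f$ gives $i$ and $j_f$ the same, highest priority.

For a matrix $p$ of this market, define $\rho(p)(i,o)=p(j_f,o)$ if $f=(i,o)$ is an edge of $G$, and $\rho(p)(i,o)=0$ otherwise. The map $\rho$ is linear.

If $p$ is a weakly stable matching, then $\rho(p)$ is a matching in $G$. Indeed, if $j_f$ receives $o$, weak stability forces $x_f$ to be assigned to $i$. So each $i$, like each $o$, lies on at most one edge of $\rho(p)$.

Conversely, let $\sigma$ be a perfect matching of $G$. Define $\hat\sigma$ to contain $(i,x_f)$ and $(j_f,o)$ for each $f=(i,o)\in\sigma$, and $(j_f,x_f)$ for each other edge $f$. Any object that an agent prefers to his own is of the form $x_f$, and each such object is held by an agent of highest priority. Hence $\hat\sigma$ is weakly stable, and $\rho(\hat\sigma)=\sigma$.

Now take a strict representation with map $\pi$, size $m$, and coverage at least $\alpha$. Lemma 2, applied to $\rho\circ\pi$, gives a schedule in $G$ with at most $m^2$ terms. Let $\sigma$ be the perfect matching that Lemma 6 provides for this schedule.

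Some ex-post stable $p'$ satisfies $\pi(p')\ge\alpha\hat\sigma$, and therefore $\rho(\pi(p'))\ge\alpha\sigma$. By averaging, some generated matching contains at least $\alpha k$ pairs of $\sigma$. Thus
$$\alpha\le\frac\alpha2+320\sqrt{\frac{\log m}{k}}.$$
This proves (b) with $\gamma=(\alpha/640)^2/(\Delta+1)$. ∎

## 5 Conclusion

The restrictions of the base model of Aziz and Klaus differ greatly in cost. Unequal sides and unacceptability can be removed exactly with linearly many agents. For the equal-priority market, an exact strict representation needs $2^{n\pm o(n)}$ agents, and the best coverage at polynomial size is of order $\sqrt{(\log n)/n}$. This happens although all five stability concepts coincide in that market and linear optimization over them is an ordinary assignment problem.

Our impossibility results assume that the translation is affine and sends stable deterministic matchings to deterministic matchings. They do not cover translations that turn a deterministic matching into a lottery, or the use of claimwise stable random matchings of the strict market that are not ex-post stable. Whether either relaxation improves the trade-off in Proposition 1 remains open.

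## References

Aprile, M., A. Cevallos, and Y. Faenza (2018). On 2-level polytopes arising in combinatorial settings. *SIAM Journal on Discrete Mathematics* 32. arXiv:1702.03187.

Aziz, H., P. Biró, G. Csáji, and A. Pourmiri (2024). Ex-post stability under two-sided matching: Complexity and characterization. arXiv:2411.14821.

Aziz, H. and B. Klaus (2017). Random matching under priorities: Stability and no envy concepts. arXiv:1707.01231.

Brégman, L. M. (1973). Some properties of nonnegative matrices and their permanents. *Soviet Mathematics Doklady* 14.

Coregliano, L. N. and F. G. Jeronimo (2020). Tighter bounds on the independence number of the Birkhoff graph. arXiv:2007.05841.

Csáji, G. (2024). Extending stable and popular matching algorithms from bipartite to arbitrary instances. arXiv:2409.16173.

Cseh, Á. and T. Kavitha (2018). Popular edges and dominant matchings. *Mathematical Programming* 172.

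Egorychev, G. P. (1981). The solution of van der Waerden's problem for permanents. *Advances in Mathematics* 42.

Falikman, D. I. (1981). Proof of the van der Waerden conjecture regarding the permanent of a doubly stochastic matrix. *Mathematical Notes* 29.

Fiorini, S. and K. Pashkovich (2015). Uncapacitated flow-based extended formulations. *Mathematical Programming* 153. arXiv:1306.3119.

Gusfield, D. and R. W. Irving (1989). *The Stable Marriage Problem: Structure and Algorithms*. MIT Press.

Irving, R. W. and P. Leather (1986). The complexity of counting stable marriages. *SIAM Journal on Computing* 15.

Kane, D., S. Lovett, and S. Rao (2017). The independence number of the Birkhoff polytope graph, and applications to maximally recoverable codes. *Proceedings of FOCS*. arXiv:1702.05773.

Karlin, A. R., S. Oveis Gharan, and R. Weber (2018). A simply exponential upper bound on the maximum number of stable matchings. *Proceedings of STOC*.

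Manlove, D. F., R. W. Irving, K. Iwama, S. Miyazaki, and Y. Morita (2002). Hard variants of stable marriage. *Theoretical Computer Science* 276.

Marcus, A. W., D. A. Spielman, and N. Srivastava (2015). Interlacing families I: Bipartite Ramanujan graphs of all degrees. *Annals of Mathematics* 182.

Palmer, C. and D. Pálvölgyi (2021). At most $3.55^n$ stable matchings. arXiv:2011.00915.
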